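# Decision and FirstUIP Learning Are Exponentially Incomparable in Restart-Free Solvers with Prioritized Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lierler (2010) described answer set solvers with learning by assigning priorities to transition rules, and gave two procedures for computing a backjump clause, *Decision* and *FirstUIP*. We prove that without restarts neither procedure polynomially simulates the other. On one family of programs, SMODELS$_{cc}$ has a polynomial run with FirstUIP, while all its runs with Decision are exponentially long. On another family the roles are reversed. The same holds for CNF formulas and SAT solvers that propagate breadth-first. The lower bounds cover every choice of decisions and of forgotten clauses. They assume the stated order of propagation, no clause minimization and, for programs, reasons taken from minimal unfounded sets. Under the same assumptions, restarts give an exponential speedup with either procedure.

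## 1 Introduction

When a conflict-driven solver reaches an inconsistent state, it must choose a clause to learn. The *Decision* scheme blames the decisions that led to the conflict. The *FirstUIP* scheme stops as soon as only one literal of the last decision level is involved. Since the experiments of Zhang et al. (2001), FirstUIP has been the usual choice. Lierler (2010) defined both schemes for answer set solvers, in a framework where a computation is a path in a graph. A stated purpose of that framework is to compare solvers. It lets us ask whether one scheme is inherently better, that is, better even when each is given its best sequence of decisions.

For SAT solvers that may restart freely the answer is no: both schemes polynomially simulate resolution (Pipatsrisawat and Darwiche 2011; Atserias et al. 2011). Without restarts the question is harder. A separation requires a lower bound, valid for all decision strategies, on inputs that have short resolution refutations.

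We prove exponential separations in both directions, in two settings. The first is the SMODELS$_{cc}$ algorithm (Ward and Schlipf 2004) as specified by Lierler, with minimal unfounded sets as the source of reasons. The second is clause learning on CNF formulas with breadth-first propagation, the order produced by the usual first-in-first-out queue. Learned clauses are not minimized in either setting. In both we also show that restarts can shorten the best run exponentially.

The main construction replaces each variable by a long chain of equivalent atoms. For every other variable $z$, the chain has shortcuts that are enabled once $z$ has a value. The order of propagation forces the solver to take these shortcuts, so each learned clause mentions every variable assigned so far. Learning then achieves no more than backtracking. We add one of two devices that undo this effect. The first helps only FirstUIP, and the second helps only Decision.

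Section 2 reviews the solvers, and Section 3 states the results. Section 4 defines the inputs, and Section 5 analyzes their conflicts. Sections 6 and 7 prove the lower bounds. Section 8 constructs the short runs and completes the proofs. Related work is discussed in Section 9.

## 2 Review: Abstract Solvers with Learning

### 2.1 Records and Runs

We follow Nieuwenhuis et al. (2006) and Lierler (2010). The complement of a literal $l$ is $\overline l$, and $\overline C$ is the set of complements of the literals of a clause $C$. A *state* is *FailState* or a pair $M\|\Gamma$. Here $\Gamma$ is a set of learned clauses, and the *record* $M$ is a list of literals without repetitions. Each literal $l$ of $M$ either is a *decision* or has a *reason*, a clause $C\vee l$ such that $\overline C$ precedes $l$. The *level* of $l$ is the number of decisions up to and including $l$.

The *database* consists of the input clauses and $\Gamma$. If it contains $C\vee l$ with $\overline C\subseteq M$ and $l\notin M$, then a *propagation step* appends $l$ with that reason. If the step makes $M$ inconsistent, we have a *conflict*, and $C\vee l$ is the *conflict clause*. When we speak of the literals of a level at a conflict, we exclude this last literal $l$.

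A *run* is a path from $\emptyset\|\emptyset$ to *FailState* that obeys the following rules.

1. In a consistent state the solver makes a propagation step. If none is possible, it appends any unassigned literal as a decision.
2. At a conflict without decisions it moves to *FailState*.
3. At any other conflict it resolves the conflict clause with reasons. The *Decision* scheme continues until only complements of decisions remain. The *FirstUIP* scheme always resolves on the latest literal, and stops when one literal of the last level remains.
4. Let the result be $C\vee l$, with $\overline l$ at the last level. The solver adds this clause to $\Gamma$. It removes all levels above the highest level of $\overline C$ (level 0 if $C$ is empty), and appends $l$ with reason $C\vee l$. We call $l$ *asserted*.

The two schemes are Algorithms 1 and 2 of Lierler (2010). The solver may also delete a clause from $\Gamma$ at any time (*Forget*). The rule *Restart*, which empties the record, is allowed only where we say so.

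A consistent set $P$ of literals is *closed* for a clause if it satisfies the clause or leaves two of its literals unassigned.

**Lemma 1.** *Let $\delta$ be a decision in the record, and let $P$ be the part of the record before $\delta$.*

*(a) $P$ is closed for every clause that has been in the database at some time since $\delta$ was added.*

*(b) The reason of each nondecision literal at the level of $\delta$ contains the complement of an earlier literal of that level.*

*Proof.* We use induction along the run. Part (a) holds when $\delta$ is added, since no propagation step is possible then. If $C\vee l$ is learned later and $\delta$ stays in the record, then $P$ assigns neither $l$ nor the latest literal of $C$. Part (b) follows from (a) for propagated literals, and from rule 4 for asserted ones. By (a) and (b), resolution never removes the last level entirely, so rule 4 is well defined. □

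A literal *depends* on the decisions that can be reached from it by going back through reasons. By Lemma 1(b), a literal of positive level depends on the decision of its level. The Decision clause consists of the complements of the decisions on which the conflict depends.

### 2.2 Order of Propagation

For a logic program, Lierler's graph SML has five propagation rules.

- *Unit Propagate LP* and *Backchain False* together make the propagation steps for the rules and learned constraints, read as clauses.
- *All Rules Cancelled* appends $\neg a$ if every body for $a$ contains a false literal.
- *Backchain True* appends a literal from a body for a true atom $a$, if all other bodies for $a$ contain false literals.
- *Unfounded* appends $\neg a$ if $a$ belongs to an unfounded set $U$. This means that every body for an atom of $U$ contains a false literal or a positive atom from $U$.

The reason given by *Unfounded* consists of $\neg a$ and one false literal from each of these bodies that has no positive atom in $U$. Throughout, we take $U$ to be minimal among the unfounded sets containing $a$. An *SMODELS$_{cc}$ run* applies *Unfounded* only when the other four rules are inapplicable, and decides only when all five are.

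A run on a CNF formula is *breadth-first* if it meets the following condition. Whenever a propagation step uses $C\vee l$ with $C$ nonempty, there is a literal $u\in\overline C$ such that the literals before $u$ have been fully processed. That is, if $C'\vee l'$ is an input clause and $\overline{C'}$ precedes $u$, then $l'$ is already in the record. A solver that processes literals from a queue, as in Eén and Sörensson (2003), meets this condition with $u$ the literal being processed.

### 2.3 Resolution and Decision Trees

Let $F$ be an unsatisfiable CNF formula and $\rho$ a partial assignment. By $T(\rho)$ we denote the least number of leaves of a decision tree that finds a false clause of $F$ under every total extension of $\rho$. Extending $\rho$ cannot increase $T(\rho)$.

Let $w_1,\dots,w_j$ be distinct variables unassigned by $\rho$, and put $\rho_i=\rho\cup\{w_1=b_1,\dots,w_i=b_i\}$. Querying these variables in order gives

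$$T(\rho)\le T(\rho_j)+\sum_{i=1}^{j}T\big(\rho_{i-1}\cup\{w_i=1-b_i\}\big).\tag{1}$$

We write $T(F)$ for $T(\emptyset)$. It is the least number of leaves of a tree-like resolution refutation of $F$. We use one published lower bound.

**Separation Theorem** (Ben-Sasson et al. 2004). *For infinitely many $n$ there is a CNF formula $F_n$ with $n$ variables and $O(n)$ clauses that has a resolution refutation of length $O(n)$, while $T(F_n)=2^{\Omega(n/\log n)}$.*

## 3 Comparing the Two Schemes

Both theorems hold in each of two settings:

- the inputs are programs without answer sets, and the runs are SMODELS$_{cc}$ runs;
- the inputs are unsatisfiable CNF formulas, and the runs are breadth-first.

**Theorem 1.** *For infinitely many $n$ there are inputs $A_n$ and $B_n$, with $O(n^2)$ rules or clauses, such that without Restart:*

*(a) $A_n$ has a FirstUIP run of length $n^{O(1)}$, and every Decision run on $A_n$ has $2^{\Omega(n/\log n)}$ conflicts;*

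*(b) $B_n$ has a Decision run of length $n^{O(1)}$, and every FirstUIP run on $B_n$ has $2^{\Omega(n/\log^2 n)}$ conflicts.*

**Theorem 2.** *For infinitely many $n$ there is an input with $O(n^2)$ rules or clauses such that:*

*(a) with Restart, each scheme has a run of length $n^{O(1)}$;*

*(b) without Restart, every run with either scheme has $2^{\Omega(n/\log n)}$ conflicts;*

*(c) every FirstUIP run with at most $r$ restarts has at least $2^{\Omega(n/((r+1)\log n))}/(n+1)^2$ conflicts.*

The lower bounds allow arbitrary use of *Forget*. The short runs do not use *Forget*, and they exist for every order of propagation.

## 4 Blocks

Fix an unsatisfiable CNF formula $F$ with $n\ge2$ variables and no empty or tautological clause. Fix also a resolution refutation $\pi$ of $F$ without tautologies.

### 4.1 Formula $F^\circ$

The *block* of a variable $x$ is a path of $4n-3$ new atoms, called *nodes*. Its endpoints $x^L$ and $x^R$ are its *ports*. We divide the path into $2(n-1)$ consecutive *segments* $e,m,e'$ of two edges each, and call $m$ the *middle* of the segment. We label the segments so that each variable $z\ne x$ labels exactly two of them.

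The formula $F^\circ$ has three kinds of clauses.

- *Links.* For adjacent nodes $p,q$, the clauses $\neg p\vee q$ and $p\vee\neg q$.
- *Shortcuts.* For a segment $e,m,e'$ with label $z$, the four clauses $G\vee\neg e\vee e'$ and $G\vee e\vee\neg e'$, where $G$ is $z^L\vee z^R$ or $\neg z^L\vee\neg z^R$.
- *Axioms.* The clauses of $F$, with each $x$ replaced by $x^L\vee x^R$ and each $\neg x$ by $\neg x^L\vee\neg x^R$.

The links make each block constant, so $F^\circ$ is unsatisfiable. The shortcuts follow from the links. They matter only because they change the reasons.

### 4.2 Trace and Counter

For a clause $C$ over the variables of $F$, let $\overline C^L$ be the set of left-port literals that make $C$ false. The formula $F^{\mathrm{tr}}$ extends $F^\circ$ with a *trace node* $d_C$ for each nonempty clause $C$ of $\pi$, and with the *trace clauses*

$$\neg d_C\vee l\qquad(l\in\overline C^L).$$

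Let $k$ be the least integer with $2^{k-1}>8n^2|\pi|$. The formula $F^{\mathrm{ct}}$ extends $F^\circ$ with the *counter*

$$t_i\vee a_i,\qquad t_i\vee\neg a_i\quad(0\le i\le k),\qquad \neg g\vee\neg t_0\vee\dots\vee\neg t_k.\tag{2}$$

The counter is satisfiable and shares no atoms with $F^\circ$. Trace nodes and counter nodes belong to no block and have no neighbors.

### 4.3 Programs

Let $H$ be one of these three formulas. The program $\Pi(H)$ has two atoms $p,\hat p$ for each node $p$. If $q_1,\dots,q_j$ ($j\le2$) are the neighbors of $p$, then it contains

$$\begin{array}{lll}
p\leftarrow p &\quad p\leftarrow \mathit{not}\ \hat p,\ \mathit{not}\ \hat q_1,\dots,\mathit{not}\ \hat q_j &\quad \leftarrow p,\ \hat p\\
\hat p\leftarrow\hat p &\quad \hat p\leftarrow \mathit{not}\ p,\ \mathit{not}\ q_1,\dots,\mathit{not}\ q_j &\quad \leftarrow \mathit{not}\ p,\ \mathit{not}\ \hat p.
\end{array}$$

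It also contains each clause of $H$ other than the links, written as a constraint.

The last two columns, read as clauses, are the *node clauses*. Each of them contains $p\vee\hat p$ or $\neg p\vee\neg\hat p$. For the program, the *links* between adjacent nodes $p,q$ are the clauses $\neg p\vee\neg\hat q$ and $\neg q\vee\neg\hat p$.

**Lemma 2.** *In an SMODELS$_{cc}$ run on $\Pi(H)$, the five rules make exactly the propagation steps for the links, the node clauses, the constraints and the learned clauses. A link is used only when none of the other clauses allows a step.*

*Proof.* The rule $a\leftarrow a$ prevents *All Rules Cancelled* and *Backchain True* from adding anything to a consistent record. The other rule for $a$ has no positive atom in its body. So $a$ belongs to an unfounded set exactly when that body contains a false literal, and then $\{a\}$ is unfounded. The resulting reason is a link or $\neg p\vee\neg\hat p$. The latter is also a constraint, which has higher priority. Each link propagates in both directions, since each of its atoms occurs in the body for the other. □

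Every answer set of $\Pi(H)$ would satisfy these clauses and so give a model of $H$. Hence there is none.

From now on, a *run on $H$* is either a breadth-first run on $H$ or an SMODELS$_{cc}$ run on $\Pi(H)$. We treat the two together. The literals $p$ and $\neg\hat p$ give node $p$ the *value* 1, and $\neg p$ and $\hat p$ give it the value 0. Assigning a value to a node means assigning all its atoms accordingly. The ports $x^L,x^R$ are always the atoms without hats.

A record *touches* a block if it contains a literal from it. By $\sigma(M)$ we denote the partial assignment that gives each variable whose block is touched by $M$ the value of the first literal in that block. Links, shortcuts, and node clauses of blocks are called *structural*. The following facts are immediate.

- (S1) A structural clause is true under every assignment that is constant on each block.
- (S2) A structural clause with a literal in some block has at least two literals in that block.
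- (S3) The part of a record before a decision either does not touch a block, or assigns all its nodes the same value.

A block is *doubled* in a clause if the clause contains both its ports with the same sign. A clause is *guarded* if all its literals, with at most one exception, lie in blocks that are doubled in it. Axioms are guarded.

## 5 Conflicts inside Blocks

Suppose, for instance, that $z$ has a value, $e,m,e'$ is a segment with label $z$, and $e$ becomes true. Then the shortcut adds $e'$ before the two links can do so, and the ports of $z$ enter the reason of $e'$. We show that a conflict cannot avoid this effect.

**Lemma 3.** *Let $M$ be a record in a run.*

*(a) If a link adds a literal without causing a conflict, then this is the first literal of its node.*

*(b) Let $e,m,e'$ be a segment with label $z$, and let both ports of $z$ receive the same value before the block of the segment is touched. If the first literal of $m$ is added by a link between $e$ and $m$, then no literal of $M$ has a link between $m$ and $e'$ as its reason. The same holds with $e$ and $e'$ exchanged.*

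*Proof.* Consider a program first. A link is used only in a consistent state that is closed for the node clauses and the shortcuts. In such a state each node is unassigned or has a value, which gives (a). Moreover, if $e$ has a value then $e'$ has the same value. So in every such state after $m$ gets its first literal, $m$ and $e'$ agree, and the links between them are satisfied.

Now consider a formula. Part (a) is trivial. For (b), note that $m$ has the value of $e$. A link is binary, so when it is used, everything before its false literal has been fully processed.

Suppose a link is used from $m$ to $e'$. Since $e$ precedes $m$, the shortcut has already given $e'$ the value of $e$, and the link has nothing to add.

Suppose a link is used from $e'$ to $m$. It adds a new literal, so $e$ and $e'$ have opposite values. Both have then been the false literal of a link in a consistent record. When the later of the two was so used, the earlier had been fully processed, so the shortcut had already made the record inconsistent. This is a contradiction. □

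Consider a conflict at level $\ell\ge1$, and let $P$ be the part of the record before the last decision. A *derivation from $u$* consists of a set $\Lambda$ of literals of level $\ell$, with earliest member $u$, and a list $K$ of clauses. The list contains the reasons of the other members of $\Lambda$, in the order of the record, followed by the conflict clause. We require that every literal of level $\ell$ whose complement occurs in $K$ belong to $\Lambda$.

Let $\mu$ assign some nodes that $P$ leaves unassigned, and let it make $u$ true. Call a clause *critical* if $P\cup\mu$ is not closed for it. Then

$$K\text{ contains a critical clause }E\text{ such that all members of }\Lambda\text{ added before the use of }E\text{ are true in }\mu.\tag{3}$$

Indeed, go through $K$ in order. As long as the earlier members of $\Lambda$ are true in $\mu$, the next reason either is critical or adds a literal that is true in $\mu$. If we reach the conflict clause in this way, then it is false and hence critical.

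**Lemma 4.** *Consider a derivation from $u$ in which every learned clause is guarded, and assume one of the following:*

- *$u$ belongs to a block, and $Y$ consists of that block;*
- *$u$ gives a trace node $d_C$ the value 1, and $Y$ consists of the blocks of $C$ that $P$ does not touch.*

*Let $z\notin Y$ be a block whose ports receive the same value before any block of $Y$ is touched. Then $P$ assigns $z$, and $K$ contains a shortcut with label $z$.*

*Proof.* In each block of $Y$ choose a segment with label $z$ whose middle is not the node of $u$. We declare one of its two edges the *cut*. If the first literal of the middle is added by a link, we cut the edge to which that link does not belong. By Lemma 3(b), the links of this cut are never used. Otherwise we cut either edge.

Let $\mu$ be constant on each side of each cut, with opposite values on the two sides. We choose the values so that $u$ is true and, in the second case, so that the left ports agree with $\overline C^L$. All remaining trace nodes unassigned by $P$ get the value 0.

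We determine which clauses of $K$ can be critical.

- A node clause is satisfied or has two unassigned literals. So does a link or a shortcut, unless it spans a cut.
- Every trace clause is satisfied, by the choice of $\mu$ and by Lemma 1(a).
- A guarded clause is satisfied if a block of $Y$ is doubled in it, because the ports of that block differ. It has two unassigned literals if some other untouched block is doubled in it. In the remaining case $P$ assigns all its literals but at most one, so $P$ satisfies it by Lemma 1(a).

Hence the clause $E$ of (3) is a link or a shortcut that spans a cut.

Suppose $E$ is a link, and let $m$ be the middle of its segment. We claim that the first literal of $m$ is added by a link. If $E$ is the reason of a member of $\Lambda$ on $m$, this follows from Lemma 3(a).

Otherwise $\Lambda$ contains a literal on $m$ that was added before the use of $E$. Let $v$ be the earliest such literal, so that $v\ne u$. All other literals in the reason of $v$ are false in $P\cup\mu$, and none of them is on $m$. So this reason is not a node clause. It is not guarded either: its doubled blocks would lie outside $Y$ and be assigned by $P$, leaving $v$ as its only literal unassigned by $P$, contrary to Lemma 1(a). Shortcuts and trace clauses contain no middles. So the reason is a link, and Lemma 3(a) proves the claim.

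By the claim and the choice of the cut, $E$ is never used, which is a contradiction.

Thus $E$ is a shortcut with label $z$. Since it is critical, $P\cup\mu$ assigns a port of $z$. As $z\notin Y$, it is $P$ that assigns $z$. □

## 6 Lower Bound for Decision

**Proposition 1.** *Every Decision run without Restart on $F^\circ$ or $F^{\mathrm{tr}}$ has at least $T(F)$ conflicts.*

The rest of this section proves the proposition.

Call a decision *idle* if it gives a trace node $d_C$ the value 0, or gives it the value 1 when $\overline C^L$ is already true. All other decisions are *effective*. An idle decision propagates nothing outside its node. An effective decision causes a new block to be touched at its level.

**Lemma 5.** *In such a run:*

*(a) each learned clause consists of the complements of all effective decisions in the record at its conflict;*

*(b) each clause learned so far contains a literal that is in the record as an asserted literal.*

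*Proof.* We use induction on the number of conflicts. By (b), a learned clause is a reason only for its own asserted literal, and is never a conflict clause. By (a), asserted literals lie at level 0 or at levels of effective decisions.

The new conflict does not depend on an idle decision. Indeed, the level of such a decision contains only literals on its node. The input clauses that mention this node are satisfied at that level. The false literals in the reason of an asserted literal are complements of effective decisions.

Next we show that the conflict depends on every effective decision. Suppose first that no decision has been made since the last backjump. The record before the last asserted literal is closed for all older clauses. So the derivation of the conflict passes through that literal, whose reason contains the complements of all effective decisions.

Suppose instead that there has been no backjump since the last decision $u$. Then $u$ is effective. Take the derivation from $u$ obtained by tracing the conflict back through the last level. It contains no learned clause. An earlier effective decision $\delta$ has a block $z$ assigned at its level. By Lemma 4 the derivation contains a shortcut with label $z$, so the conflict depends on $\delta$. This proves (a).

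By (a), the backjump removes the last decision $\delta$ and otherwise only idle decisions, and it asserts $\overline\delta$. The clauses learned since $\delta$ was added contain $\overline\delta$. Each older clause contains an asserted literal that precedes $\delta$, and this literal is not removed. This proves (b). □

*Proof of Proposition 1.* Call a conflict *pure* if all effective decisions in the record are block literals. The final conflict, at level 0, is pure. The *cube* of a pure conflict is $\gamma=\sigma(P)\cup\{x=b\}$, where the last decision gives a node of block $x$ the value $b$. At level 0 the cube is empty.

Trace nodes get the value 1 only by decisions. So, by (S2) and Lemma 5(b), every other block touched at the level of a pure conflict is first touched by an asserted literal. Let these literals give $w_1=b_1,\dots,w_j=b_j$, in this order, and let $\gamma_i$ extend $\gamma$ by the first $i$ of these values. The $i$-th literal was asserted after a pure conflict with cube $\gamma_{i-1}\cup\{w_i=1-b_i\}$. We call that conflict a *child* of the present one.

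The inconsistency lies in a block, because the only trace nodes with value 1 are idle decisions. Consider the first literal whose value differs from the first value in its block. Its reason is false under $\gamma_j$. This reason is not structural by (S1), not learned by Lemma 5(b), and not a trace clause by purity. So it is an axiom, and $T(\gamma_j)=1$.

By (1), $T(\gamma)$ is at most 1 plus the sum of the values of $T$ on the cubes of the children. A conflict is a child of at most one conflict, since the parent removes its asserted literal or ends the run. Applying the inequality recursively from the final conflict gives the bound. □

## 7 Lower Bound for FirstUIP

In a run on $F^{\mathrm{ct}}$, every clause lies entirely in the blocks or entirely in the counter. By Lemma 1(b), so does every positive level. We can therefore speak of *block conflicts* and *counter conflicts*. Restarts and counter conflicts divide a run into *phases*.

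**Proposition 2.** *If a FirstUIP run on $F^\circ$ or $F^{\mathrm{ct}}$, possibly with Restart, has $S$ conflicts and $q$ phases, then*

$$T(F)\le(n+1)^{q+1}S^q.$$

*Without Restart, $q=1$ on $F^\circ$, and $q\le k+2$ on $F^{\mathrm{ct}}$.*

The proof uses two lemmas that describe the learned clauses.

**Lemma 6.** *In a FirstUIP run, each counter conflict yields a unit clause $t_i$, which is asserted at level 0.*

*Proof.* Assume this for the earlier counter conflicts. Level 0 has no counter conflict, since the counter is satisfiable.

Consider a decision on a counter node. Before it, for each $i$, either $t_i$ is true or both $t_i$ and $a_i$ are unassigned. Also, the long clause of (2) is satisfied or has two unassigned literals. The decision, together with the binary clauses and the node clauses, falsifies at most one further literal of the long clause. So no conflict occurs until some $t_i$ becomes false. From then on the long clause is satisfied, and the conflict arises between $t_i\vee a_i$ and $t_i\vee\neg a_i$. Their resolvent $t_i$ is the FirstUIP clause. □

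**Lemma 7.** *Consider a block conflict of positive level in a FirstUIP run on $F^\circ$ or $F^{\mathrm{ct}}$. Let the last decision give a node of block $x$ the value $b$. Then the asserted literal gives a node of $x$ the value $1-b$, and every block assigned by $P$ is doubled in the learned clause. In particular, this clause is guarded.*

*Proof.* By induction, the earlier learned clauses over blocks are guarded. Let $\overline u$ be the asserted literal. The resolution steps of FirstUIP form a derivation $\Lambda,K$ from $u$.

We start with an observation. Suppose the last level contains a literal outside $x$, and let $v$ be the first one. Then $v$ is the only literal of its block in its reason. By (S2), this reason is guarded and $v$ is its exceptional literal. By Lemma 1(b) the reason also has a literal in $x$, so $x$ is doubled in it. Hence *both ports of $x$ have the same value before $v$*.

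If $u$ were outside $x$, we could therefore apply Lemma 4 with $z=x$ and conclude that $P$ assigns $x$. This is false, so $u$ belongs to $x$.

Now let $\mu$ give all nodes of $x$ the value of $u$. By the case analysis in Lemma 4, a clause of $K$ can be critical only if $x$ is doubled in it. By (3), $K$ contains such a clause. So the literals of the record on both ports of $x$ belong to $\Lambda$. Hence *no port of $x$ is assigned before $u$*.

Suppose $u$ has the value $1-b$. Let $v$ be the first literal of the last level that is not a literal of $x$ with value $b$. Then $v$ is no later than $u$, and by the observation $v$ belongs to $x$. Its reason is false under $\sigma(P)\cup\{x=b\}$, so it is not structural and must be guarded. By Lemma 1(b) it has two literals in $x$, so $x$ is doubled in it. Then a port of $x$ is assigned before $v$, a contradiction. So $u$ has the value $b$.

Finally, let $z$ be any block assigned by $P$. By Lemma 4, $K$ contains a shortcut with label $z$. Its two literals on the ports of $z$ are at a lower level, so they remain in the learned clause. □

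*Proof of Proposition 2.* The bounds on $q$ follow from Lemma 6, because without Restart each $t_i$ is asserted at most once. Lemma 6 also shows that every phase starts without decisions.

For a clause $D$ learned at a block conflict, put $\gamma(D)=\sigma(P)\cup\{x=b\}$. By Lemma 7, this is exactly the partial assignment to the blocks of $D$ that makes $D$ false. The backjump keeps all block literals of $P$, so afterwards $\sigma(M)=\sigma(P)\cup\{x=1-b\}$.

We claim the following invariant:

$$\text{if }D\text{ has been learned in the current phase, then }\sigma(M)\text{ contradicts }\gamma(D).\tag{4}$$

Between conflicts $\sigma(M)$ only grows. Consider a block conflict whose last decision gives $x=b$. If $D$ was learned before this decision was made, then $\sigma(P)$ contradicts $\gamma(D)$. If $D$ was learned later, or is being learned now, then $\gamma(D)$ contains $x=b$. In both cases (4) holds after the backjump.

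Now take a block conflict, and let $\gamma$ be $\sigma(P)\cup\{x=b\}$, or $\emptyset$ at level 0. Let $v$ be the first literal whose value differs from the first value in its block. Let $w_1=b_1,\dots,w_j=b_j$ be the first values of the other blocks touched at the last level before $v$, in order, and define $\gamma_i$ as before.

By (S2), the first literal of $w_i$ has a learned clause $D_i$ as its reason, and

$$\gamma(D_i)\subseteq\gamma_{i-1}\cup\{w_i=1-b_i\}.$$

The reason $D_*$ of $v$ is false under $\gamma_j$. By (S1), it is an axiom or a learned clause. Write $\tau(D)=T(\gamma(D))$ for a learned clause, and $\tau(D)=1$ for an axiom. Then (1) gives

$$T(\gamma)\le\tau(D_*)+\sum_{i=1}^j\tau(D_i).\tag{5}$$

Suppose the conflict has positive level, so that the literals of that level were added in the current phase. An asserted literal is the first in its block, so $v$ was propagated. By (4), $D_*$ is an axiom or comes from an earlier phase. For the same reason, each $D_i$ comes from an earlier phase unless the first literal of $w_i$ was asserted. In that case we call $D_i$ a *child* of the conflict. A clause is a child of at most one conflict, since that conflict removes its asserted literal.

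Let $\beta_h$ be the largest value of $\tau$ on the axioms and on the block clauses learned in the first $h$ phases. Thus $\beta_0=1$. For $D$ learned in phase $h$, inequality (5) bounds $\tau(D)$ by $(n+1)\beta_{h-1}$ plus the sum of $\tau$ over the children. Applying this recursively gives

$$\beta_h\le S(n+1)\beta_{h-1}.$$

The final conflict is a block conflict at level 0. For it, (5) gives $T(F)\le(n+1)\beta_q$, and the proposition follows. □

## 8 Short Runs

**Proposition 3.** *For every order of propagation, the following runs exist and have length polynomial in $n$ and $|\pi|$:*

*(a) a run on $F^\circ$ with Restart, for either scheme;*

*(b) a FirstUIP run on $F^{\mathrm{tr}}$ without Restart;*

*(c) a Decision run on $F^{\mathrm{ct}}$ without Restart.*

We adapt the argument of Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011). A *block clause* is a clause of the database that contains only block atoms. For $C$ in $\pi$, let $\mathrm{cl}(C)$ be the set of literals obtained from $\overline C^L$ by propagation with block clauses. We say that $C$ is *covered* if this set is inconsistent. The clauses of $F$ are covered from the start. Our runs forget nothing, so $\mathrm{cl}(C)$ only grows.

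**Lemma 8.** *Let $C$ be an uncovered clause of $\pi$ whose premises are covered. Suppose that no propagation step is possible, and that the block literals in the record are exactly $\mathrm{cl}(C)$. Then some decision on a port leads to a conflict. If the clause learned at this conflict is a block clause, it enlarges $\mathrm{cl}(C)$.*

*Proof.* Let $C$ be the resolvent of $C_1\vee x$ and $C_2\vee\neg x$. The port $x^L$ is unassigned, since otherwise one of the premises would make $\mathrm{cl}(C)$ inconsistent. Deciding $\neg x^L$ leads to a conflict, because $C_1\vee x$ is covered. The asserted literal was unassigned in $\mathrm{cl}(C)$, and the other literals of the learned clause are false in $\mathrm{cl}(C)$. □

Call this a *round*. There are fewer than $8n^2$ block atoms, so $8n^2$ rounds suffice to cover $C$. We treat the clauses of $\pi$ in order, using at most $8n^2|\pi|$ rounds. Once the empty clause is covered, propagation always ends in a conflict, and the solver reaches *FailState* without further decisions. It remains to get from each round to the next.

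*Proof of Proposition 3.*

(a) Decide, one after another, the literals of $\overline C^L$ that are not yet true. Since $C$ is uncovered, none of them is false and no conflict occurs. Perform the round and restart.

(b) Start at level 0 and decide $d_C$. If $C$ is empty, omit this decision. Propagation can give other trace nodes only the value 0, which has no effect outside those nodes. So the decision acts exactly as the set $\overline C^L$.

While $C$ is uncovered, $d_C$ is unassigned at level 0, and deciding it gives $\mathrm{cl}(C)$ without a conflict. Perform a round. All clauses that mention the node $d_C$ are satisfied at level 1, and FirstUIP does not resolve on literals of lower levels. So the learned clause is a block clause.

The solver returns to level 1 or level 0. While $C$ remains uncovered, repeat, deciding $d_C$ again if necessary. When $C$ becomes covered, a record that still contains $d_C$ propagates to a conflict at level 1, and the solver returns to level 0. Only this last conflict can produce a learned clause that mentions $d_C$. Such a clause is satisfied at level 0 from then on.

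(c) We keep decisions on the counter below all decisions on blocks. A *position* is a string $s\in\{0,1\}^{k-1}$, and $Z(s)$ is the set of indices of its zeros. For each $j$ with $s_j=1$, put

$$D_j(s)=\neg g\vee a_j\vee\bigvee_{i\in Z(s),\ i<j}a_i.$$

At position $s$ we maintain that all clauses $D_j(s)$ have been learned, and that every learned counter clause contains one of them. This holds initially for $s=0\cdots0$.

To *enter* position $s$, decide $g$, and then decide $\neg a_i$ for $i\in Z(s)$ in increasing order. Propagation sets the remaining atoms among $a_1,\dots,a_{k-1}$ to true, and makes $t_1,\dots,t_{k-1}$ true. The nodes $t_0,t_k,a_0,a_k$ stay unassigned.

Above these decisions, perform a round as in (a). The learned clause is a block clause. Let the solver propagate and backjump until no step is possible. This takes at most $n+1$ conflicts, since each removes a block decision. If the solver has returned to level 0, enter position $s$ again.

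Otherwise some block decisions remain. Decide $\neg a_k$. Propagation gives $t_k$, then $\neg t_0$, and then a conflict. The Decision clause is

$$\neg g\vee a_k\vee\bigvee_{i\in Z(s)}a_i,$$

so the backjump removes all block decisions. The asserted literal $a_k$ causes a second conflict, with Decision clause $\neg g\vee\bigvee_{i\in Z(s)}a_i$.

This clause is $D_j(s')$, where $j=\max Z(s)$ and $s'$ is the binary successor of $s$. It is contained in the preceding clause and in every $D_i(s)$ with $i>j$. For $i<j$, the clauses $D_i(s)$ and $D_i(s')$ coincide. So the invariant holds for $s'$. The solver asserts $a_j$, and we finish entering $s'$ by deciding its remaining zeros.

Each round advances the position at most once. Since $2^{k-1}>8n^2|\pi|$, we never need to advance from $1\cdots1$.

In all three cases there are polynomially many conflicts, with polynomially many steps between consecutive ones. □

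*Proof of Theorems 1 and 2.* Let $F=F_n$ and $\pi$ be given by the Separation Theorem. Then $k=O(\log n)$, and all three formulas and their programs have $O(n^2)$ clauses or rules.

For Theorem 1(a), take $F^{\mathrm{tr}}$ or its program, and apply Propositions 3(b) and 1. For Theorem 1(b), take $F^{\mathrm{ct}}$ or its program, and apply Proposition 3(c) and Proposition 2 with $q\le k+2$. For Theorem 2, take $F^\circ$ or its program, and apply Proposition 3(a), Proposition 1, and Proposition 2 with $q\le r+1$. □

## 9 Related Work

Lierler and Truszczyński (2011) pointed out that transition systems determine proof systems, so that solvers can be compared by proof complexity. Gebser and Schaub (2006) proved exponential separations between tableau calculi for answer set solvers. Their calculi do not include learning.

Beame et al. (2004), Hertel et al. (2008), and Beame and Sabharwal (2014) showed that adding variables and clauses to the input can give a solver without restarts the power of resolution. Our trace clauses are a variant of the proof trace extension of Beame et al. The idea of replacing restarts by the conflicts of a separate counting formula is due to Beame and Sabharwal. What is new here is that each device provably fails for one of the two schemes, and the block construction that makes such a device necessary.

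Bonet et al. (2014) and Buss and Kołodziejczyk (2014) showed that several candidates for separating resolution from systems that model learning without restarts in fact have short proofs in those systems. Vinyals (2020) proved exponential lower bounds for common decision heuristics, and Li et al. (2020) proved that restarts help for particular solver configurations. Samar et al. (2026) separated a deterministic clause-learning solver from DPLL.

Our lower bounds leave the decisions free and restrict the order of propagation instead. We know of no earlier superpolynomial separation of Decision and FirstUIP that holds for all decision strategies.

## 10 Conclusions

Without restarts, the choice between the two backjump procedures can change the length of the best run exponentially, in either direction. FirstUIP can retain a lemma after the decision that produced it has been discarded. Decision, precisely because its clauses are weaker, can keep a source of conflicts alive and use it in place of restarts.

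The lower bounds depend on the priorities of SMODELS$_{cc}$ or on breadth-first propagation. They do not cover solvers that choose the order of propagation freely or that minimize learned clauses. Nor do they cover the abstract SUP algorithm, which postpones *Unfounded*. We leave the comparison of the two schemes in those settings open.
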